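# Emergence of critical relaxation on memory manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random recurrent networks with binary gates can come to rest on a manifold of fixed points without fine-tuning, a mechanism known as *frozen stabilisation*. Transverse to the manifold the Jacobian has a spectral gap, which suggests a finite relaxation time. We prove that the large network has no such time. In the mean-field limit, at every gain, the distance to a non-zero resting state cannot decay exponentially, or even as $\exp(-t^\beta)$ with $\beta>1/3$. The cause is the delayed release of frozen neurons near their gate threshold, which linearisation does not see. We also prove that the resting state has a pseudogap at that threshold. For a linear, discrete-time version of the network we obtain the exact law: the squared distance to rest is of order $1/t$, and the branching ratio of the resting state is exactly one over an interval of gains.

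**Teaser.** The gates that create a memory manifold also make the approach to it critical.

## I. Introduction

Holding a continuous quantity in memory calls for a continuum of fixed points, and in most network models such a continuum exists only at tuned parameters [3]. Can and Krishnamurthy [1], building on [2], proposed a way around this. State-dependent gates freeze part of a random network, and the frozen neurons supply a static input that quiets the chaos [4] of the rest. The same mechanism has since been found in gated associative memories [5].

In what sense is the resulting state critical? In [1] criticality refers to the zero modes of the frozen neurons. The other eigenvalues stay away from the imaginary axis, and the authors expected this gap to leave a characteristic timescale in the relaxation. Their simulations nonetheless showed heavy-tailed relaxation times, reminiscent of avalanches, and they left the tail unexplained. To our knowledge the approach to rest has not been analysed since. Gain control can produce long timescales by closing a spectral gap [6], but here the gap is open.

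We show that the gap does not govern the late relaxation of a large network. Theorem 1, our main result, rules out exponential relaxation in the model of [1] at every gain. Theorem 2 identifies the trace that relaxation leaves in the resting state. Theorem 3 gives the exact power law and branching ratio in a solvable variant.

The physical picture has precedents in glasses. The idea that stability forces a pseudogap goes back to Efros and Shklovskii [7], and its link to avalanches is reviewed in [8]. The closest dynamical analogue is the Hébraud–Lequeux model of amorphous solids [9], for which Sollich, Olivier and Bresch [10] obtained a $t^{-2}$ decay of activity by formal asymptotics. That model postulates diffusive noise. Here the noise is a smooth, non-Markovian process generated by the network, and most of our work goes into proving that it is at least as persistent as Brownian motion.

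## II. Relaxation in the gated network has no time constant

### A. The network and its mean-field limit

Consider
$$\dot{\mathbf h}=\Theta(W\mathbf h)\odot[-\mathbf h+J\phi(\mathbf h)+\mathbf I],\qquad \phi(x)=\tanh(gx),\quad g>0. \tag{1}$$
Here $\Theta$ is the step function, and $J,W$ have independent $\mathcal N(0,1/N)$ entries. The initial state and the static input have independent centred Gaussian entries of variances $q_0>0$ and $q_I\ge0$. The gated network of [1] is the case $q_I=0$.

A *mean-field solution* consists of $\xi\sim\mathcal N(0,q_0)$ and continuous centred Gaussian processes $z,\eta$, all three independent, such that
$$\dot h=\sigma(t)(\eta-h),\qquad \sigma(t)=\mathbf 1\{z(t)>0\},\qquad h(0)=\xi,$$
$$\mathbb E\,z(s)z(t)=\mathbb E\,h(s)h(t),\qquad \mathbb E\,\eta(s)\eta(t)=q_I+\mathbb E\,\phi(h(s))\phi(h(t)). \tag{2}$$
We write $\|\cdot\|$ for the $L^2$ norm, which represents a root mean square over neurons.

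**Proposition.** (a) Discretise (1) by Euler's method, let $N\to\infty$, and then let the step tend to zero. Limit points exist, and each solves (2). (b) If $q_I>0$, no solution converges to zero. (c) If $g<1$, every solution converges in $L^2$.

Our results hold for every solution of (2), so uniqueness is not needed.

### B. The main result

**Theorem 1.** *Suppose that $h(t)\to h_\infty$ in $L^2$, and that either $h_\infty\neq0$ or $g>1$. Then for every $\beta>1/3$,*
$$\limsup_{t\to\infty}\;e^{t^\beta}\,\|h(t)-h_\infty\|=\infty .$$

In particular, no solution converges exponentially in the range $1<g\lessapprox3.27$ where [1] reports frozen stabilisation. By the Proposition, every solution with $g<1$ and $q_I>0$ converges, and none does so exponentially.

For comparison, let $\eta_\infty=\lim\eta(t)$ and set
$$\chi=\tfrac12\mathbb E\,\phi'(\eta_\infty)^2,\qquad \mu=\sqrt\chi,\qquad \lambda=1-\mu. \tag{3}$$
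The active eigenvalues at the resting state are predicted to fill the disc of radius $\mu$ about $-1$ [1,2]. Linearisation therefore gives the decay rate $\lambda$. Theorem 1 holds however large this gap is.

### C. Mechanism

A neuron that has long been frozen differs from its input by an amount of order one. If a displacement $d$ remains, a fraction of order $d$ of the gates has yet to flip. Let $\Pi$ be the share of those neurons that still carry their mismatch. Their release alone contributes $d\,\Pi$ to $d^2$, so consistency requires $\Pi\lesssim d$.

A Brownian gate field with instantaneous release gives $\Pi\approx d$, which saturates this bound. A real gate, however, must stay open for a time of order one to remove the mismatch, and fast relaxation cuts these openings short. If $d=e^{-n}$ is reached by time $T$, the share $\Pi$ gains a factor $\exp(c\,n^{3/2}/\sqrt T)$. This is inconsistent once $n\gg T^{1/3}$. Appendix B turns this argument into a proof.

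## III. A pseudogap at the gate threshold

Let $u(t)=\exp(-\int_0^t\sigma)$, with limit $u_\infty$. This is the weight with which a neuron retains its own initial state. Write $z_\infty=\lim z(t)$.

**Theorem 2.** *If $h(t)\to h_\infty\ne0$ in $L^2$, then for small $y>0$,*
$$\mathbb E[u_\infty^2;\ z_\infty>-y]\le y^2\exp\big(C\sqrt{\log(1/y)}\big).$$

A fraction of order $y$ of all neurons is frozen within distance $y$ of threshold. Those that retain a fixed share of their initial state make up a fraction at most $y^{2-o(1)}$. No assumption on the rate of convergence is made.

## IV. A solvable network with branching ratio one

Take a linear activation and a unit time step, and start the network at its input:
$$\mathbf h^{t+1}=\mathbf h^t+\Theta(W\mathbf h^t)\odot[-\mathbf h^t+gJ\mathbf h^t+\mathbf I],\qquad \mathbf h^0=\mathbf I,\quad q_I=1. \tag{4}$$
Without gates, the mean-field dynamics diverges for $g\ge1$. Let $r_t$ be the mean-field limit of the bracket in (4), and define the density of stored mismatch by $\rho_t(y)\,dy=\mathbb E[r_t^2;\,z_t\in dy]$.

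**Theorem 3.** *For $0<g<2/\sqrt3$, the mean-field limit of (4) converges, and for $t\geq1$,*
$$c/t\le\|h_t-h_\infty\|^2\le C/t .$$
*The limiting density vanishes for $y>0$ and satisfies $\rho_\infty(-y)=(2-g^2)\,y+O(y^2)$ as $y\downarrow0$.*

The slope has a direct meaning. A further displacement of mean square $v$ runs the gate fields as Brownian motions for variance $v$. Active neurons respond with mean square $g^2v/2$. Frozen neurons that reach threshold release $\int_0^\infty\rho_\infty(-y)\,2\bar\Phi(y/\sqrt v)\,dy$, where $\bar\Phi$ is the Gaussian tail. The total is $v+O(v^{3/2})$. The branching ratio is thus one at every gain in the interval: the gates supply exactly what the active network lacks.

## V. Discussion

Frozen stabilisation has a second kind of marginality, distinct from its zero modes and located at the gate thresholds. It removes the relaxation time that the Jacobian predicts. At fixed $N$, convergence to an interior point of a stable sheet is eventually exponential, so the limits of large size and long time do not commute.

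Several questions remain open. We do not prove that (2) converges for $g>1$; Theorem 1 constrains it whenever it does. That theorem gives a lower bound along a sequence of times, and it falls short of a power law. We conjecture that the distance to rest in (2) is $t^{-1/2+o(1)}$, but we prove this only for (4). We also do not treat smooth gates, or the distribution of relaxation times at finite $N$.

## VI. Materials and methods

Constants $c,C>0$ may depend on the solution, but never on time. We use the following standard facts [11].

**Shifts.** Let $Z$ be centred Gaussian with covariance $\mathbb E\,a(s)a(t)$. Then $f(t)=\mathbb E[a(t)V]$ has Cameron–Martin norm $|f|\le\|V\|$. For a functional $0\le F\le1$, the Cameron–Martin formula and Hölder's inequality give
$$\Big|\sqrt{-2\log\mathbb EF(Z+f)}-\sqrt{-2\log\mathbb EF(Z)}\Big|\le|f|. \tag{5}$$

**Slepian's inequality.** For a centred Gaussian vector with fixed variances and non-negative non-increasing functions $f_j$, the quantity $\mathbb E\prod_j f_j(Z_j)$ is non-decreasing in the covariances.

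**Interpolation.** If $\Psi$ has bounded second derivatives, then $\mathbb E\Psi(Z)$ is a Lipschitz function of the covariance matrix. We also use Gaussian integration by parts, Dudley's entropy bound and Borell's concentration inequality.

**Large-$N$ limit.** Consider finitely many multiplications by independent Gaussian matrices, without transposes, interleaved with polynomially bounded measurable coordinatewise maps. Empirical averages then converge almost surely. In the limit, the outputs of each matrix are jointly Gaussian with the Gram matrix of its inputs, independently of the other matrices and of the initial data [12].

## Appendix A: Mean-field theory and the pseudogap

Solving (2) gives
$$h(t)=u(t)\xi+\int_0^t\pi_t(dw)\,\eta(w),\qquad \pi_t(dw)=\sigma(w)e^{-\int_w^t\sigma}dw,$$
where $\pi_t$ has mass $1-u(t)$. Given $z$, the process $h$ is therefore centred Gaussian with uniformly bounded variances. It follows that $\|h(t)-h(s)\|\le C|t-s|$ and $\mathbb E[\phi'(h(t))\mid z]\ge c$. Also
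$$c\|h(t)-h(s)\|\le\|\phi(h(t))-\phi(h(s))\|\le g\|h(t)-h(s)\|. \tag{A1}$$
For the lower bound, condition on $z$ and restrict to $|h(s)|,|h(t)|\le L$. For a large constant $L$, Cauchy–Schwarz shows that this loses at most half of the second moment.

**Proof of the Proposition.** (a) The large-$N$ limit gives the Euler version of (2). Its $L^2$ Lipschitz bounds are uniform in the step, so the interpolated Gaussian processes are tight. In any limit $\operatorname{Var}z(t)\ge q_0e^{-2t}>0$, so almost surely $z(t)\ne0$ for almost every $t$. Hence the gates converge in $L^1_{\rm loc}$ and $h$ converges. The covariance identities pass to the limit because fourth moments are bounded.

(b) If $h\to0$, then $\eta_\infty\int_t^{t+1}\sigma\to0$. The two factors are independent and the second has mean $1/2$. So $\eta_\infty=0$, which forces $q_I=0$.

(c) Put $\Delta=\limsup_{s,t\to\infty}\|h(t)-h(s)\|$ and condition on $z$. If $\int_0^\infty\sigma<\infty$, then $h$ converges. Otherwise $u\to0$ and $\pi_t$ escapes to infinity, so the conditional limsup is at most $g\Delta$. The reverse Fatou lemma gives $\Delta\le g\Delta$, so $\Delta=0$. ∎

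Now let $h(t)\to h_\infty\neq0$, and write
$$d(t)=\|h(t)-h_\infty\|,\qquad \sigma_\infty=\mathbf 1\{z_\infty>0\},\qquad p(t)=\mathbb E[u(t)^2\sigma_\infty].$$
Since $\sigma(t)\to\sigma_\infty$ in probability, $u_\infty=0$ and $h_\infty=\eta_\infty$ on $\{\sigma_\infty=1\}$. In particular $p$ is positive and decreases continuously to zero.

The unit vector $V=\xi u(t)\sigma_\infty/\sqrt{q_0p(t)}$ gives a shift $f(w)=\mathbb E[h(w)V]$ with
$$f(\infty)=0,\qquad f(w)\ge\sqrt{q_0p(t)}\quad(w\le t).$$
As $f(t)=\mathbb E[(h(t)-h_\infty)V]$, we obtain the consistency condition
$$q_0\,p(t)\le d(t)^2. \tag{A2}$$

**Proof of Theorem 2.** Put $k(w)=\mathbb E[h(w)h_\infty]/\|h_\infty\|^2$. Given small $y$, choose $t$ with $y\sup|k|=\sqrt{q_0p(t)}$. The shift $yk-f$ has bounded norm, is non-positive on $[0,t]$, and raises $z_\infty$ by $y$. After this shift, the functional $u(t)^2\sigma_\infty$ is at least $u(t)^2\mathbf 1\{z_\infty>-y\}$. By (5),
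$$\mathbb E[u(t)^2;\,z_\infty>-y]\le p(t)\exp\big(C\sqrt{\log(1/p(t))}\big).$$
Since $u_\infty\le u(t)$ and $p(t)\asymp y^2$, the theorem follows. ∎

## Appendix B: Proof of Theorem 1

Suppose, for a contradiction, that $d(t)\le Ce^{-t^\beta}$ with $1/3<\beta<1$. Until Section 5 we assume $h_\infty\ne0$.

Let $\zeta$ be the last time at which $\sigma\ne\sigma_\infty$, with $\zeta=0$ if there is none. Let $\bar d(t)=\sup_{w\ge t}d(w)$. The family $\{z(w)-z_\infty\}_{w\ge0}$ has covering numbers $O(\varepsilon^{-4})$ in $L^2$. By the Dudley and Borell inequalities, $\sup_{w\ge t}|z(w)-z_\infty|\le\bar d(t)^{1-\theta}$ outside an event of probability $O(\bar d(t))$. Since $z_\infty$ has a bounded density,
$$\mathbb P(\zeta\ge t)\le C_\theta\,\bar d(t)^{1-\theta}\qquad(0<\theta<1). \tag{B1}$$

### 1. Relaxation is no faster than the linear rate

**Lemma 1.** *We have $\lambda>0$ and $\limsup_{t\to\infty} e^{\lambda t}d(t)>0$.*

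*Proof.* By (2), the map $\eta(w)\mapsto\phi(h(w))$ extends to a linear contraction from the Gaussian span of $\eta$ into $L^2$. Its adjoint $\iota$ satisfies $\mathbb E[\eta(w)\iota(V)]=\mathbb E[\phi(h(w))V]$. Define $S_0=0$ and
$$S_{n+1}=\sqrt{2/q_0}\,\xi\sigma_\infty+\mu^{-1}\sigma_\infty\phi'(\eta_\infty)\,\iota(S_n).$$
By induction, $S_n\perp\phi(h_\infty)$, the variable $\iota(S_n)$ is independent of $\eta_\infty$, and $\|S_n\|^2\le n$.

Put $F_n(t)=\mathbb E[\phi(h(t))S_n]$. Integration by parts given $z$ yields
$$F_{n+1}(t)=\sqrt{2q_0}\,\mathbb E[\sigma_\infty\phi'(h(t))u(t)]+\mu^{-1}\mathbb E\Big[\sigma_\infty\phi'(\eta_\infty)\phi'(h(t))\int\pi_t(dw)F_n(w)\Big].$$
Thus $F_n\ge0$. Restricting the last expectation to $\zeta<w$ and using (B1),
$$F_{n+1}(t)\ge ce^{-t}+\int_0^te^{-(t-w)}m(w)F_n(w)\,dw,\qquad m=(\mu-C\bar d^{\,1/2})_+ .$$
Therefore $F_n(t)\ge ce^{-t}\sum_{j<n}\Lambda^j/j!$, where $\Lambda=\int_0^tm\in[\mu t-C,\mu t]$.

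Take $n=\lceil2\mu T\rceil+1$. Markov's inequality for a Poisson variable gives $F_n(t)\ge ce^{-\lambda t}$ on $[0,T]$. Orthogonality gives $F_n(T)\le g\sqrt n\,d(T)$. Hence $\lambda>0$.

Now suppose $d(t)=o(e^{-\lambda t})$. Consider the shift
$$f(w)=\mathbb E[h(w)\sigma_\infty\iota(S_n)]=\mathbb E\Big[\sigma_\infty\int F_n\,d\pi_w\Big].$$
It has $|f|\le\sqrt n$ and $f(\infty)=0$. Also $f(w)\ge c_1e^{-\lambda w}$ on $[t_0,T]$, with $c_1,t_0$ independent of $T$.

Fix a small $\theta>0$ and condition on $0<z_\infty<\theta c_1e^{-\lambda T}/2$. Then $z(w)-z_\infty$ has mean and standard deviation $O(d(w))$. So the probability that $z(w)>\theta f(w)$ tends to zero as $w\to\infty$, uniformly in $T\ge w$.

By Jensen's inequality, the functional $u(T)^2\sigma_\infty$ evaluated at $z-\theta f$ has mean at least $e^{-\lambda T-o(T)}$. For small $\theta$, (5) then gives $p(T)\ge e^{-3\lambda T/2}$ at large $T$. This contradicts (A2). ∎

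### 2. The contribution of released neurons is monotone

Set
$$D(t)=c_0\sup_{w\ge0}e^{-\lambda(t-w)_+}d(w),\qquad H(t)=e^{\lambda t}D(t),$$
with $c_0$ chosen so that $D\le1/2$. Then $D$ is non-increasing, $H$ is non-decreasing, and $c\bar d\le D\le Ce^{-t^\beta}$.

Call a kernel *negligible* if it is $O((D(s)D(t))^{1+\delta})$ for some $\delta>0$. Call it *monotone* if it is symmetric, non-negative and non-increasing in each variable.

For $\psi\in\{\mathrm{id},\phi\}$, define
$$Y_\psi(t)=\psi(h(t))-\psi(h_\infty),\qquad \Gamma_\psi(s,t)=\mathbb E\,Y_\psi(s)Y_\psi(t),$$
and put $\chi_{\rm id}=1/2$, $\chi_\phi=\chi$. Let $\mathcal Ef(t)=\int_0^te^{-(t-w)}f(w)\,dw$. The process $X=\eta-\eta_\infty$ has covariance $\Gamma_\phi$. Write $\bar X=\mathcal EX$ and let $\bar\Gamma$ be its covariance. Note that $\|\bar X(t)\|\le CD(t)$.

**Lemma 2.** *There is $\gamma>0$ such that the following hold.*

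(i) $|\mathbb E[\psi(h(s))Y_\psi(t)]|\le CD(t)^{1+\gamma}$ *for all $s\in[0,\infty]$.*

(ii) $\Gamma_\psi-\chi_\psi\bar\Gamma$ *differs by a negligible kernel from a monotone kernel $R^+_\psi$, and $R^+_\psi(0,t)\le CD(t)^{1+\gamma}$.*

*Proof.* For $0<\theta\le1/4$, put $t'=(t-\theta\log(1/D(t)))_+$ and $A_t=\{\zeta>t'\}$. These events decrease with $t$. Since $D(t')\le D(t)^{1-\theta}$, (B1) gives $\mathbb P(A_t)\le CD(t)^{1-2\theta}$.

Let $L_\psi=\sigma_\infty\psi'(\eta_\infty)\bar X$. Work on $A_t^c$, after time $t'$. If $\sigma_\infty=0$, then $Y_\psi=L_\psi=0$. If $\sigma_\infty=1$, then $Y_{\rm id}$ and $\bar X$ both solve $\dot y=X-y$. Their difference has norm at most $Ce^{-(t-t')}D(t')\le Ce^{-\mu(t-t')}D(t)$ from time $t$ on. Taylor's theorem gives
$$\|(Y_\psi-L_\psi)(t_1)\mathbf 1_{A_t^c}\|\le CD(t)^{1+\mu\theta}\qquad(t_1\ge t). \tag{B2}$$

(i) Take $\theta=1/4$. Choose $\gamma\le\min(\mu/4,1/8)$ so small that $\chi<\mu_\gamma:=\mu-\lambda\gamma$, which is possible because $\chi=\mu^2<\mu$. The function $e=D^{1+\gamma}$ satisfies $\mathcal Ee\le e/\mu_\gamma$.

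By (B2), and Hölder's inequality on $A_t$, replacing $Y_\psi$ by $L_\psi$ in (i) costs $O(e(t))$. Put
$$Q(s,t)=\mathbb E[\phi(h(s))Y_\phi(t)]=\mathbb E[\eta(s)X(t)],$$
and let $\bar Q$ be $\mathcal E$ applied to $Q$ in the variable $t$. Integration by parts gives
$$\mathbb E[\psi(h(s))L_\psi(t)]=\mathbb E\Big[\sigma_\infty\psi'(\eta_\infty)\psi'(h(s))\!\int\!\pi_s(dw)\bar Q(w,t)\Big]+\mathbb E[\sigma_\infty\psi''(\eta_\infty)\psi(h(s))]\,\bar Q(\infty,t). \tag{B3}$$

For $\psi=\phi$ and $s=\infty$, the left side equals $\chi_1\bar Q(\infty,t)$ with $\chi_1=\frac12\mathbb E(\phi\phi')'(\eta_\infty)$. We have $\chi_1\ge0$ by integration by parts, and $\chi_1\le\chi$ because $\phi\phi''\le0$. Taking the supremum of $|Q(\infty,t)|/e(t)$ over bounded intervals gives $|Q(\infty,t)|\le Ce(t)$.

For finite $s$, fix $\chi'\in(\chi,\mu_\gamma)$. Choose $s_0$ such that $\mathbb E[\sigma_\infty\phi'(\eta_\infty)\phi'(h(s))]\le\chi'$ for $s\ge s_0$. Use the weight $v(s)=e^{K\min(s,s_0)}$ with $K=g^2/\chi'$. Since $\pi_s$ has density and mass at most one,
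$$\mathbb E\Big[\sigma_\infty\phi'(\eta_\infty)\phi'(h(s))\int v\,d\pi_s\Big]\le\chi'v(s)\quad\text{for all }s.$$
So $Q^*(t)=\sup_s|Q(s,t)|/v(s)$ satisfies $Q^*\le\chi'\mathcal EQ^*+Ce$, and hence $Q^*\le Ce$. The case $\psi=\mathrm{id}$ now follows from (B3).

(ii) Drop the index $\psi$. Put $R=\Gamma-\chi_\psi\bar\Gamma$ and $R^+(s,t)=\sup_{s_1\ge s,\,t_1\ge t}R(s_1,t_1)$. By (i), $|R(s_1,t_1)|\le CD(t)^{1+\gamma}$ whenever $t_1\ge t$. So $R^+$ is monotone and obeys the stated bound.

It remains to bound $R(s_1,t_1)-R(s,t)$ from above by a negligible quantity, for $s\le t$, $s_1\ge s$ and $t_1\ge t$. If $D(s)\ge D(t)^{\gamma/2}$, the preceding bound suffices. So assume $D(s)<D(t)^{\gamma/2}$, and take $\theta=\gamma^2/8$. Every error of the form $D(s)^{1+c}D(t)$ is then negligible.

In $\mathbb E[Y(s_1)Y(t_1);A_t^c]$, make four replacements in turn: $Y(t_1)$ by $L(t_1)$, then $A_t^c$ by $A_s^c$, then $Y(s_1)$ by $L(s_1)$, and finally $A_s^c$ by the whole space. Each costs $O(D(s)^{1+c}D(t))$, by (B2) and the independence of $\bar X$ and $z$. Integration by parts gives
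$$\mathbb E\,L(s_1)L(t_1)=\chi_\psi\bar\Gamma(s_1,t_1)+O\big(|\bar Q(\infty,s_1)\bar Q(\infty,t_1)|\big).$$
Thus $R(s_1,t_1)=\mathbb E[Y(s_1)Y(t_1);A_t]$ up to a negligible error.

To treat this last term, condition on $z$ and define
$$\hat h(w)=\eta_\infty+e^{-\int_s^w\sigma}(h(s)-\eta_\infty),\qquad w\in[s,\infty].$$
Then $h(w)-\hat h(w)$ is a combination of the variables $X(a)$, $a\ge s$, with total weight at most one. By (i), each such $X(a)$ has covariance $O(D(s)^{1+\gamma})$ with every value of $\eta$, and it is independent of $\xi$. The conditional covariances of $h$ and $\hat h$ therefore differ by $O(D(s)^{1+\gamma})$.

By interpolation, replacing $h$ by $\hat h$, including at time $\infty$, costs at most
$$CD(s)^{1+\gamma}\,\mathbb P(A_t)\le CD(s)D(t)^{1+\gamma^2/4}.$$
Every path of $\hat h$ is monotone. Hence $\psi(\hat h(w))-\psi(\hat h(\infty))$ has constant sign and non-increasing modulus. The product of its values at $s_1,t_1$ is at most the product at $s,t$, which proves (ii). ∎

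### 3. The full covariance is almost monotone

**Lemma 3.** *There is a monotone kernel $\Gamma^+$ whose diagonal $x(t)=\Gamma^+(t,t)$ satisfies*
$$c(1+t)^{-1/2}D(t)^2\le x(t)\le CD(t)^2 .$$
*For each $\omega\in(0,1)$, there are a sequence $T\to\infty$ and numbers $\varepsilon=\varepsilon(T)\to0$, with $\varepsilon\ge T^{-6}$, such that*
$$|\Gamma_{\rm id}(s,t)-\Gamma^+(s,t)|\le\varepsilon\,\Gamma^+(s,t)+T^{-9}\sqrt{x(s)x(t)}\qquad(T^\omega\le s,t\le T). \tag{B4}$$
*Moreover, either $\varepsilon=T^{-6}$ along the sequence, or $D(t)\le Ce^{-\lambda t/2}$ for all $t$.*

*Proof.* Let $R_\phi=\Gamma_\phi-\chi\bar\Gamma$. Iterating $\bar\Gamma=(\mathcal E\otimes\mathcal E)(\chi\bar\Gamma+R_\phi)$ gives $\bar\Gamma=G*R_\phi$. Here both factors vanish outside the positive quadrant, and
$$G(a,b)=e^{-a-b}\sum_{n\ge0}\frac{(\chi ab)^n}{n!^2}.$$

A tilde will denote multiplication by $e^{\lambda(a+b)}$. Then $\tilde G(a,b)$ is the probability that independent Poisson variables of means $\mu a$ and $\mu b$ coincide. This interpretation and the asymptotics of the Bessel function $I_0$ give
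$$\tilde G\le1,\qquad \tilde G(a+l,b+l)\ge\tilde G(a,b)\tilde G(l,l),\qquad \tilde G(a,b)\asymp(1+ab)^{-1/4}e^{-\mu(\sqrt a-\sqrt b)^2}. \tag{B5}$$

Extend $R_\phi^+$ to $\mathbb R^2$ as $R^+_\phi(a_+,b_+)$. Define the monotone kernels
$$\bar\Gamma^+=G*R_\phi^+,\qquad \Gamma_\psi^+=\chi_\psi\bar\Gamma^++R^+_\psi,\qquad \Gamma^+=\Gamma^+_{\rm id}.$$
By Lemma 2, the source $E=R_\phi-R_\phi^+$ satisfies
$$|\tilde E(a,b)|\le C\kappa(a)\kappa(b)H(a_+)H(b_+),\qquad \kappa(a)=e^{-\delta|a|^\beta},$$
for some $\delta>0$. Also $\Gamma_\psi-\Gamma_\psi^+=\chi_\psi G*E$ up to a negligible kernel. Therefore
$$e^{2\lambda w}|\Gamma_\psi-\Gamma_\psi^+|(w,w)\le C\sup_{0\le a\le w}\kappa(a)H(a)^2. \tag{B6}$$
This proves $x\le CD^2$.

*Lower bound on $x$.* Set
$$M_0(t)=\sup_{0\le w\le t}e^{2\lambda w}\bar\Gamma^+(w,w),\qquad M(t)=\iint_{(-\infty,t]^2}\tilde R_\phi^+ .$$
Then $M_0\le M$. Monotonicity and $\iint G\ge1$ give $\bar\Gamma^+\ge R^+_\phi$. It follows that $\Gamma^+_\phi\le2\bar\Gamma^+$ and $M_0(0)\ge\Gamma_\phi(0,0)>0$.

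Insert (A1) and (B6) into the definition of $D$. Since $\bar\Gamma^+$ is monotone, we get
$$D(t)^2\le Ce^{-2\lambda t}M_0(t)+C\sup_{a\ge0}\kappa(a)e^{-2\lambda(t-a)_+}D(a)^2 .$$
We have $e^{-\lambda(t-a)_+}D(a)\le D(t)$, so large values of $a$ can be absorbed on the left. Bounded values contribute $O(e^{-2\lambda t})$. Hence
$$H(t)^2\le CM_0(t)\le CM(t). \tag{B7}$$
By (B5), $\bar\Gamma^+(w+l,w+l)\ge G(l,l)\bar\Gamma^+(w,w)$. Thus $M_0(t)\le C(1+t)^{1/2}e^{2\lambda t}\bar\Gamma^+(t,t)$, which gives the lower bound on $x$.

*The mass $M(\infty)$ is infinite.* Otherwise $H$ is bounded by (B7), and both $\tilde R^+_\phi$ and $\tilde E$ are integrable. As $\tilde G(t-a,t-b)\to0$, dominated convergence gives $e^{2\lambda t}\Gamma_\phi(t,t)\to0$. This contradicts Lemma 1 and (A1).

*Proof of (B4).* Let $T^\omega\le s\le t\le T$ and $\ell=T^{\omega/4}$. Call an error *harmless* if it is $O(T^{-j})H(s)H(t)$ for every $j$. By the lower bound on $x$, such errors fit in the last term of (B4) once the tilde is removed. Negligible kernels give harmless errors. So does the part of $\tilde G*|\tilde E|$ with sources outside the box $[-\ell,\ell]^2$.

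The box contributes at most $CH(\ell)^2\le Ce^{2\ell}$. If $H(T^\omega)\ge e^{2\ell}$ for arbitrarily large $T$, this is harmless along that sequence, and we take $\varepsilon=T^{-6}$.

Otherwise $H(t)\le e^{2t^{1/4}}$ for all large $t$, so $D(t)\le Ce^{-\lambda t/2}$. If $t-s\ge t^{2/3}$, the box is harmless by (B5). If $t-s<t^{2/3}$, then (B5) and $\ell\le t^{1/4}$ give $\tilde G(s-a,t-b)\asymp\tilde G(s,t)$ throughout the box. By (B7) and $M(\infty)=\infty$, the box then contributes at most
$$C\tilde G(s,t)\sup_{0\le a\le\ell}\kappa(a)M(a)=o(1)\,\tilde G(s,t)M(\ell).$$
On the other hand, $\tilde R^+_\phi$ has mass at least $cM(\ell)$ in the box, because $R^+_\phi$ is constant in a negative variable. Hence $\tilde\Gamma^+(s,t)\ge c\,\tilde G(s,t)M(\ell)$, and (B4) follows. ∎

### 4. Delayed release increases persistence

**Lemma 4.** *Let $V$ be stationary centred Gaussian with covariance $e^{-|s-t|}$. Let $\nu$ be a measure on $[0,n]$ of mass at most $Kn$, where $n\in\mathbb N$ and $K\ge1$. Then, with an absolute constant $c>0$,*
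$$\mathbb E\exp\Big(-\int\mathbf 1\{V>0\}\,d\nu\Big)\ge c\,\exp\big(-n+cn/\sqrt K\big).$$

*Proof.* Let $\Pi(v,v')$ be the unit-time transition density. For $v,v'<0$, the density killed at zero is $\Pi_0(v,v')=\Pi(v,v')-\Pi(v,-v')$. Given negative endpoints, each unit interval contributes a factor of at least $\Pi_0/\Pi$.

At least half of the intervals have $\nu$-mass at most $2K$; call them good. Consider a good interval with endpoint values in $[-2,-1]$. A time change and a positive rescaling turn $V$ into a Brownian bridge $B$. Let $S$ be its maximum and put $a=K^{-1/2}$. The reflection principle gives
$$\mathbb P(0<S<a)\ge ca,\qquad \mathbb P(B_t>0,\ S<a)\le Ca^3,$$
uniformly in $t$. For the second bound, each of the two heat kernels killed at $a$ is $O(a-y)$ at a point $y\in(0,a)$.

Given $0<S<a$, the mean of $\int\mathbf 1\{V>0\}\,d\nu$ over the interval is thus $O(Ka^2)=O(1)$. By Jensen's inequality, the interval contributes at least $\Pi_0/\Pi+ca\ge(1+ca)\Pi_0/\Pi$.

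The function $|v|$ is an eigenfunction of $\Pi_0$ with eigenvalue $e^{-1}$. Let $\mathbb E^*$ refer to the stationary chain on $(-\infty,0)$ with transition density $e\,\Pi_0(v,v')|v'|/|v|$. Its invariant density is $2v^2$ times the standard Gaussian density. The expectation in the lemma is at least
$$e^{-n}\,\mathbb E^*\Big[\frac1{2|V_0V_n|}\prod_{j\ \rm good}\big(1+ca\,\mathbf 1\{V_j,V_{j+1}\in[-2,-1]\}\big)\Big].$$
Another application of Jensen's inequality finishes the proof. ∎

### 5. Conclusion

Fix $0<\omega<(3\beta-1)/2$, and take $T,\varepsilon$ from Lemma 3. Put
$$b=\varepsilon^{1/3},\qquad \tau(t)=\tfrac12\log\frac{x(0)}{x(t)},\qquad n=\lceil\tau(T)\rceil .$$
For large $T$ we have $T^\beta/2\le n\le2T$ and $b\ge T^{-2}$.

With $k$ as in Appendix A, the process $U(t)=(z(t)-k(t)z_\infty)/\sqrt{x(t)}$ is independent of $z_\infty$. By Lemma 2(i), the covariance of its numerator differs negligibly from $\Gamma_{\rm id}$.

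Let $Z$ be an independent standard Gaussian, and put $U'=U+T^{-4}Z$. Monotonicity gives $\Gamma^+(s,t)\ge x(t)$ for $s\le t$. So (B4) implies, on $[T^\omega,T]$,
$$\operatorname{Cov}(U'(s),U'(t))\ge(1-\varepsilon)e^{-|\tau(t)-\tau(s)|},\qquad \operatorname{Var}U'(t)\le1+2\varepsilon .$$

Define $F_b(U)=\exp\big(-2\int_{T^\omega}^T\mathbf 1\{U>-b\}\,dt\big)$, and replace the integral by a Riemann sum over times $t_j$. Slepian's inequality compares $U'(t_j)$ with $\sqrt{1-\varepsilon}\,V(\tau(t_j))$ plus independent noises of variance at most $3\varepsilon$.

Where $V\le-3b$, the comparison variable exceeds $-b$ with conditional probability at most $\bar\Phi(b/\sqrt{3\varepsilon})\le b$. By Jensen's inequality, these times cost a factor of at most $e^{-2bT}$.

What remains is $\mathbb E\exp(-\int\mathbf 1\{V>-3b\}\,d\nu)$, for a measure $\nu$ on $[0,n]$ of mass at most $2T$. The constant function $1$ has Cameron–Martin norm $\sqrt{1+n/2}$ for $V$ on $[0,n]$. Apply (5), then Lemma 4 with $K=2T/n$, and let the mesh tend to zero. This gives
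$$\mathbb EF_b(U')\ge c\exp\big(-n+cn^{3/2}T^{-1/2}-CbT\big).$$
On $\{Z\ge-T\}$ we have $F_b(U')\le F_{b/2}(U)$, and the complement has probability at most $e^{-T^2/2}$. So the same bound holds for $\mathbb EF_{b/2}(U)$.

The event $0<z_\infty<b\sqrt{x(T)}/4$ has probability at least $cb\sqrt{x(T)}$. Since $0\le k\le2$ at late times, on this event $z(t)>0$ implies $U(t)>-b/2$ for $t\in[T^\omega,T]$. Hence $u(T)^2\ge e^{-2T^\omega}F_{b/2}(U)$ there. Using $e^{-n}\ge c\sqrt{x(T)}$, we obtain
$$p(T)\ge c\,b\,x(T)\exp\big(cn^{3/2}T^{-1/2}-CbT-2T^\omega\big).$$

In the first alternative of Lemma 3, $bT\to0$ and $n^{3/2}T^{-1/2}\ge cT^{(3\beta-1)/2}$. In the second, $n\ge cT$ and $b\to0$. In both cases $p(T)/x(T)\to\infty$. But (A2) and (B4) give $q_0p(T)\le d(T)^2\le2x(T)$, a contradiction.

Finally, suppose $h_\infty=0$ and $g>1$. Define $S_0=0$, $S_{n+1}=\xi/\sqrt{q_0}+\iota(S_n)$ and $F_n(t)=\mathbb E[\phi(h(t))S_n]$. Then $\|S_n\|^2\le n$ and
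$$F_{n+1}(t)=\mathbb E\Big[\phi'(h(t))\Big(\sqrt{q_0}\,u(t)+\int F_n\,d\pi_t\Big)\Big].$$
Choose $t_0$ such that $\mathbb E\phi'(h(t))\ge1$ for $t\ge t_0$. On $[0,t_0]$ we have $F_n\ge F_1\ge c$ for $n\ge1$.

Let $\vartheta_n(t)$ be the probability that a Poisson variable of mean $t$ is less than $n$. This is non-increasing in $t$, and $\pi_t([w,t])\le1-e^{-(t-w)}$. Hence $u(t)+\int\vartheta_n\,d\pi_t\ge\vartheta_{n+1}(t)$ for every $z$. Induction gives $F_n\ge c\,\vartheta_n$.

Taking $n=\lceil2t\rceil$ yields $c/2\le F_n(t)\le g\sqrt n\,\|h(t)\|$. So $\|h(t)\|\ge c/\sqrt t$ for large $t$, again a contradiction. ∎

## Appendix C: Proof of Theorem 3

In this appendix $\chi=g^2/2<2/3$, and $P_v$ is the centred Gaussian density of variance $v$.

### 1. Reduction to Brownian motion

In the large-$N$ limit, $h_{t+1}=I+\eta_{T_t}$, where $\mathbb E\eta_s\eta_t=g^2\mathbb Eh_sh_t$. Here $T_t$ is the last $s\le t$ with $z_s>0$. If there is none, set $T_t=-1$ and $\eta_{-1}=0$.

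Since $T_t$ is non-decreasing, induction gives $\mathbb Eh_sh_t=q_{\min(s,t)}$, where
$$q_{-1}=0,\qquad q_0=1,\qquad q_{t+1}=1+g^2\,\mathbb E\,q_{T_t}.$$
Thus $z_t=B(q_t)$ for a Brownian motion $B$. The supremum of the times in $[0,q_t]$ at which $B>0$ has mean $3q_t/4$. Hence $q_{t+1}\le1+\frac34g^2q_t$, and $q_t$ increases to a finite limit $q$.

Put $x_t=q-q_t=\|h_t-h_\infty\|^2$ and $\delta_t=q_{t+1}-q_t$. Since $\mathbb E[r_t^2\mid z]=g^2(q_t-q_{T_{t-1}})$,
$$\delta_t=\int_0^\infty\rho_t,\qquad \rho_t=f_t+g^2\delta_{t-1}P_{q_t},\qquad f_t=P_{\delta_{t-1}}*(\rho_{t-1}\mathbf 1_{y<0}),$$
with $f_0=0$. Iterating,
$$\rho_T=g^2q_TP_{q_T}-\sum_{t<T}P_{q_T-q_t}*(\rho_t\mathbf 1_{y>0}). \tag{C1}$$
The terms are bounded by $\delta_t/\sqrt{q_T-q_t}$, so $\rho_T$ converges uniformly to the same expression with $T=\infty$. The limit is continuous. It vanishes on $y\ge0$ because $\delta_T\to0$.

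Let $\nu_t=f_t\mathbf 1_{y>0}\,dy$. Its mass is $n_t=\delta_t-\chi\delta_{t-1}$; write $m_t$ for its first moment.

Equation (C1) gives $|f_t''|\le C\delta_{t-1}^{-1/2}$. Also $f_t(y)\le e^{-y^2/2\delta_{t-1}}f_t(0)$ for $y\ge0$. A second difference with step $2\sqrt{\delta_{t-1}}$ therefore gives $f_t(0)\le C\sqrt{\delta_{t-1}}$.

Keeping only paths that are negative on $[1,q_t]$ shows that $\rho_t(-y)\ge cy$ for $0<y\le1$. Together these facts give, for $t\ge1$,
$$\delta_t\asymp\delta_{t-1},\quad x_t\asymp x_{t-1},\quad \rho_t(0)\le C\sqrt{\delta_t},\quad m_t\asymp\delta_t^{3/2},\quad \int a^2\,\nu_t(da)\le C\delta_t^2. \tag{C2}$$

### 2. Upper bound

Let $k_v(y)=P_v(0)-P_v(y)$. It decreases in $v$ and satisfies $\int_0^\infty k_v(y)\,dv=|y|$. Its Fourier representation shows that
$$2P_v(a)-P_v(y-a)-P_v(y+a)\le2k_v(y).$$
Symmetrise (C1), using $\sum_{t<T}\delta_{t-1}=q_{T-1}$. For $y>0$,
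$$\rho_T(-y)\le2\rho_T(0)-g^2q_Tk_{q_T}(y)+2\sum_{t<T}n_tk_{q_T-q_t}(y).$$
By monotonicity in $v$, the last sum is at most $(1-\chi)\int_0^{q_T}k_v(y)\,dv+\sqrt{\delta_{T-1}}$. Expanding in $y$,
$$\rho_T(-y)\le C\sqrt{\delta_T}+2(1-\chi)y-(2-\chi)P_{q_T}(0)\,y^2+Cy^4. \tag{C3}$$

The quantity $x=x_T$ is the total mismatch released from time $T$ on. We bound it by monitoring $B$ continuously. Mismatch present at time $T$ contributes at most
$$\delta_T+\int_0^\infty\rho_T(-y)\,2\bar\Phi(y/\sqrt x)\,dy .$$
Mismatch created at a step $t>T$ has mass $g^2\delta_{t-1}$. It is released with probability at most $\frac12+\frac1\pi\arccos\sqrt{q_t/q}$.

Use (C3) and $\sum_{t>T}\delta_{t-1}\sqrt{x_t}\le\frac23x^{3/2}$ to obtain
$$x\le x+C\sqrt{\delta_Tx}-\frac{2(2-3\chi)+o(1)}{3\pi\sqrt q}\,x^{3/2}.$$
Since $\chi<2/3$, this gives $x_T-x_{T+1}=\delta_T\ge cx_T^2$. Hence $x_T\le C/T$.

### 3. Lower bound and critical slope

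Letting $T\to\infty$ in (C3) gives $\rho_\infty(-y)\le Cy$ for small $y>0$. The odd part of (C1) gives
$$\rho_\infty(-y)\ge\sum_t\int\nu_t(da)\,[P_{x_t}(y-a)-P_{x_t}(y+a)].$$
Divide by $y$ and use Fatou's lemma and (C2). This yields $\sum_t(\delta_t/x_t)^{3/2}<\infty$, so $\delta_t/x_t\to0$.

Now expand each $P_{x_t}*\nu_t$ to first order in the overshoot $a$, and replace $\sum_t n_tP_{x_t}$ by an integral. By (C1) and (C2),
$$\rho_\infty(y)=A(y)-(1-\chi)\int_0^{x_0}P_v(y)\,dv-\sum_tm_t\frac y{x_t}P_{x_t}(y)-\sum_tE_t(y), \tag{C4}$$
where
$$A(y)=g^2P_q(y)\sum_t\delta_{t-1}\bar\Phi\big(y\sqrt{q_t/(qx_t)}\big),\qquad |E_t|\le C\delta_t^2x_t^{-3/2},\qquad |E_t''|\le C\delta_t^2x_t^{-5/2}.$$

Take the second difference of (C4) at the points $0,y,2y$. The left side vanishes. The integral equals a smooth function minus $|y|$, so it contributes $O(\min(1,y^2))$. So does $A$, because $\bar\Phi''(0)=0$ and $\sum_t\delta_{t-1}\min(1,y^3x_t^{-3/2})\le Cy^2$. Therefore
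$$\sum_tm_t\frac{2y}{x_t}\big[P_{x_t}(y)-P_{x_t}(2y)\big]\le C\min(1,y^2)+C\sum_t\delta_t^2x_t^{-3/2}\min(1,y^2/x_t). \tag{C5}$$

Integrate (C5) over $y>0$ against $w_\varepsilon(y)=y^{-3/2}(y+\varepsilon)^{-5/4}$. The $t$th term on the left gives at least
$$c\,\delta_t^{3/2}x_t^{-1/2}w_\varepsilon(\sqrt{x_t}).$$
These quantities are summable for $\varepsilon>0$, since $\sum_t\delta_tx_t^{-3/4}<\infty$. The $t$th term on the right gives at most $C\sqrt{\delta_t/x_t}$ times the same quantity, so it can be absorbed for large $t$. The remaining terms are bounded uniformly in $\varepsilon$. Letting $\varepsilon\to0$ gives
$$\sum_t\delta_t^{3/2}x_t^{-15/8}<\infty .$$
In particular $\delta_t\le Cx_t^{5/4}$, and therefore $\sum_t\delta_t^2x_t^{-5/2}<\infty$.

The right side of (C5) is thus $O(y^2)$. Keep the terms with $y^2/2\le x_t\le y^2$, and sum over dyadic scales. This gives $\sum_{j\ge s}\delta_j^{3/2}\le Cx_s^2$.

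For large $t$, let $s$ be the last time with $x_s\ge2x_t$. Then $x_s\le Cx_t$ by (C2), and Hölder's inequality gives
$$x_t\le\sum_{s\le j<t}\delta_j\le Ct^{1/3}x_t^{4/3}.$$
Hence $x_t\ge c/t$.

Finally, take the second difference of (C4) at the points $-y,0,y$. The odd sum cancels, and the errors contribute $O(y^2)$. The term $A$ also contributes $O(y^2)$, since $A(y)+A(-y)=g^2qP_q(y)$. What remains is
$$\rho_\infty(-y)=2(1-\chi)y+O(y^2)=(2-g^2)\,y+O(y^2). \qquad∎$$
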